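# Linear Convergence of Truly Block Riemannian Eigensolvers at a Zero Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient methods compute the top $k$ eigenvectors of a symmetric matrix together, without deflation. Xu and Gao (2018) gave global rates for the deterministic, stochastic and variance-reduced versions. Their rates are sublinear when $\lambda_k=\lambda_{k+1}$. Their linear rates require a positive $k$-th gap, are quadratic in its inverse, and lose a factor of order $\binom nk^2$ from a random start. We remove these limitations without changing the updates. From a random start, the deterministic and variance-reduced solvers converge linearly to the set of global solutions for every spectrum. Their complexity is linear in the inverse generalized gap, polynomial in $k$, and polylogarithmic in the dimension and the inverse failure probability. The same theorem covers the plain stochastic solver and gives gap-free bounds for all three. The proof shows that the random trajectory has a slowly varying density on a manifold of polynomially bounded curvature, which makes long stays near saddle points unlikely.

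## 1 INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le k<n$. A leading $k$-dimensional eigenspace is found by solving

$$\max_{X\in\mathbb R^{n\times k}:\,X^\top X=I} f(X)=\tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

In data analysis, $A$ is usually an average of $L$ simpler matrices. A solver is *truly block* if it updates all $k$ columns together.

Xu and Gao (2018) analyzed three such solvers: Riemannian gradient ascent, its stochastic version, and Riemannian SVRG. Write $\Delta_k=\lambda_k-\lambda_{k+1}$. For $\Delta_k>0$, they bound the iterations of the first and third solver by $O((\gamma\Delta_k)^{-2}\log\frac1\epsilon)$. Here $\gamma$ is a lower bound on $\det(V^\top X_0)^2$ for a solution $V$, a quantity with mean $1/\binom nk$ under random initialization. For $\Delta_k=0$, they introduced a generalized gap $\Delta_g>0$ and obtained the rate $O(1/\epsilon)$ with diminishing step-sizes.

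This leaves open whether a repeated eigenvalue really prevents a global linear rate. Two things make the question difficult. First, the solutions form a continuum, so closeness to the solution set no longer bounds the variance of SVRG. Second, for $k>1$ the updates do not act linearly on subspaces. A single step can therefore cancel the small overlap that a random start has with a solution.

We prove the following.

- **Linear convergence at a zero gap.** The deterministic and variance-reduced solvers converge linearly from a random start, whatever the multiplicity of $\lambda_k$.
- **Linear dependence on $1/\Delta_g$.** Up to powers of $k$ and logarithms, Riemannian SVRG needs $(L+\sqrt L/\Delta_g)\log\frac1\epsilon$ component products. The factor $\gamma$ disappears. This settles two problems raised by Xu and Gao: improving the quadratic dependence on the gap, and removing their restriction on the multiplicity.
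- **Gap-free bounds.** The same runs also satisfy an objective bound that involves no gap. The theorem covers the plain stochastic solver as well.

Section 2 discusses earlier work and Section 3 describes the solvers. Section 4 contains the analysis and Section 5 its limitations. The lemmas are proved in the supplementary material at the end.

## 2 RELATED WORK

For $k=1$, Xu and Li (2021) proved that Riemannian gradient ascent needs $\tilde O(1/\max\{\Delta,\epsilon\})$ steps, where $\Delta$ is the gap. Zhang et al. (2016) discussed the conjecture that variance-reduced vector solvers also depend only linearly on $1/\Delta$.

For blocks, Shamir (2016) proved local linear convergence of VR-PCA when $\Delta_k>0$. Alimisis and Vandereycken (2024) analyzed steepest descent along geodesics under a condition on the initial point. Their rate is linear for $\Delta_k>0$ and algebraic otherwise. Wang et al. (2026) obtained a local $1/\Delta_k$ rate for an incremental aggregated method, again with $\Delta_k>0$. The closest result at a zero gap is due to Liu et al. (2019). They showed that the Łojasiewicz exponent is $1/2$ at every critical point, and deduced linear convergence of line-search and SVRG methods to a critical point. This does not bound the time needed to reach a global solution.

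**Table 1.** Component products needed by first-order block solvers, up to powers of $k$ and further logarithmic factors.

| Analysis | Start | $\Delta_k>0$ | $\Delta_k=0$ |
|---|---|---|---|
| Shamir (2016) | warm | $(L+\Delta_k^{-2})\log\frac1\epsilon$ | not covered |
| Xu and Gao (2018), SVRG | random | $(L+(\gamma\Delta_k)^{-2})\log\frac1\epsilon$ | sublinear |
| Alimisis and Vandereycken (2024) | warm | $L\Delta_k^{-1}\log\frac1\epsilon$ | sublinear |
| This paper, deterministic | random | $L\Delta_k^{-1}\log\frac1\epsilon$ | $L\Delta_g^{-1}\log\frac1\epsilon$ |
| This paper, SVRG | random | $(L+\sqrt L\Delta_k^{-1})\log\frac1\epsilon$ | $(L+\sqrt L\Delta_g^{-1})\log\frac1\epsilon$ |

Efficient global bounds are known for Oja's algorithm (Allen-Zhu and Li, 2017; Huang et al., 2021; Pham et al., 2026). They are sublinear, and they rely on the iterate being a random linear image of the initial subspace. Block Krylov methods (Musco and Musco, 2015) and deflation with shift-and-invert (Allen-Zhu and Li, 2016) have a square-root dependence on the gap. Those are different algorithms, and we do not improve on their complexity.

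We borrow two ideas. Comparing two coupled runs near a saddle point is due to Jin et al. (2017), who inject random perturbations to separate the runs. Expressing transversality through bounded solutions of a linear difference equation comes from the work of Pliss and from shadowing theory; see Pilyugin and Tikhomirov (2010). We use a quantitative form of the second idea to show that the initial randomness can replace the injected perturbations.

## 3 PRELIMINARIES

We write $|\cdot|$ for the Frobenius or Euclidean norm and $\|\cdot\|$ for the operator norm. We assume that $A=\frac1L\sum_{i=1}^L\tilde A_i$ with $\|\tilde A_i\|\le1$, which only fixes the scale.

### 3.1 Riemannian Optimization

The objective depends only on the projector $P=XX^\top$. Define

$$\mathcal E(P)=\sum_{i\le k}\lambda_i-\operatorname{tr}(AP),\qquad \pi_PU=(I-P)UP,\qquad \mathcal AU=AU-UA .$$

The map $\pi_P$ is an orthogonal projection on $\mathbb R^{n\times n}$, and $\|\pi_P-\pi_{P'}\|\le2|P-P'|$. Its range $T_P$ serves as the tangent space: a curve has velocity $w\in T_P$ if $\dot P=w+w^\top$. The curve of subspaces $e^{sU}\operatorname{range}P$ has initial velocity $\pi_PU$.

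The gradient and Hessian of $f$ are $G(P)=\pi_PA$ and $\mathcal H_P=\pi_P\mathcal A|_{T_P}$. In blocks adapted to $\operatorname{range}P\oplus\ker P$, they are $G=A_{21}$ and $\mathcal H_PW=A_{22}W-WA_{11}$. Thus $\|\mathcal H_P\|\le2$, and the largest eigenvalue of $\mathcal H_P$ is

$$h(P)=\lambda_{\max}(A_{22})-\lambda_{\min}(A_{11}).$$

The gradient flow $\Phi_s$ sends $P$ to the projector onto $e^{sA}\operatorname{range}P$ (Helmke and Moore, 1994). Along it, $\frac d{ds}\mathcal E=-2|G|^2$. Applying $\Phi_s$ to the curves above gives

$$D\Phi_s(P)\,\pi_PU=\pi_{\Phi_sP}\,e^{s\mathcal A}U\qquad(U\in\mathbb R^{n\times n}).\tag{2}$$

The *chart at $P^\circ$* sends $W\in T_{P^\circ}\cong\mathbb R^{(n-k)\times k}$ to the projector $P(W)$ onto the range of $\binom IW$. Its inverse is $P\mapsto P_{21}P_{11}^{-1}$, and its differential at $W$ is $\pi_{P(W)}|_{T_{P^\circ}}$. In terms of principal angles, $|W|=|\tan\Theta|$ and $|P(W)-P^\circ|=\sqrt2|\sin\Theta|$. Hence $|W|\le|P(W)-P^\circ|$ whenever the right side is at most $1$.

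### 3.2 First-Order Riemannian Solvers

Each solver replaces $X$ by the polar factor of $X+\alpha_j\xi$. Steps are grouped into epochs of length $m$, and $\alpha_j$ is the step-size in epoch $j=0,1,\dots$. At each step, $\Xi=\tilde A_y-A$ for a fresh uniform index $y$.

**Solver 1: deterministic.** Here $m=1$ and $\xi=(I-XX^\top)AX$.

**Solver 2: vanilla stochastic.** Here $\xi=(I-XX^\top)(A+\Xi)X$. The epochs serve only to set the step-size.

**Solver 3: variance reduction.** Let $\tilde X$ be the snapshot, that is, the first iterate of the epoch. Let $B$ be the orthogonal polar factor of $\tilde X^\top X$, and put $\zeta=(I-\tilde X\tilde X^\top)\Xi\tilde XB$. Then

$$\xi=(I-XX^\top)\big((A+\Xi)X-\zeta\big)-X\operatorname{skew}(X^\top\zeta).$$

These are the updates of Xu and Gao (2018). The next subspace depends only on the sample and on the current and snapshot subspaces, provided that $\tilde X^\top X$ is invertible in Solver 3. We start from the uniformly distributed point $X_0=\Omega(\Omega^\top\Omega)^{-1/2}$, where $\Omega\in\mathbb R^{n\times k}$ is standard Gaussian.

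## 4 THEORETICAL ANALYSIS

### 4.1 Notions and Notations

We exclude the trivial case in which $A$ is a multiple of $I$. The generalized gap $\Delta_g$ equals $\Delta_k$ if $\Delta_k>0$. Otherwise it is the distance from $\lambda_k$ to the nearest different eigenvalue. With $\mathcal V$ the solution set of (1), we measure accuracy by the potential of Xu and Gao,

$$\Psi(P)=\min_{V\in\mathcal V}\big(1-\det(V^\top X)^2\big).$$

Let $P_j$ be the projector at the start of epoch $j$, and let $\mathcal E_j=\mathcal E(P_j)$. For a horizon of $J$ epochs and a failure probability $\delta\in(0,1)$, put

$$Z=100\,nmJ/\delta,\qquad \ell=\log Z .$$

The step-size doubles every $N$ epochs until it reaches a constant value $\alpha$:

$$j_0=N\lceil\log_2m\rceil,\qquad \alpha_j=\alpha\,2^{-\lceil(j_0-j)_+/N\rceil}.\tag{3}$$

For Solver 1, $j_0=0$ and the step-size is constant throughout. Put $\tau_j=m\alpha_j$ and $\tau=m\alpha$. Finally, let $\chi=\sqrt k$ for Solver 2, and $\chi=0$ for Solvers 1 and 3.

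### 4.2 Main Results

**Theorem 4.1.** *There are absolute constants $C_*,c_*>0$ with the following property. Run any of the three solvers with schedule (3), where*

$$N=\lceil C_*k^2\ell^3\rceil\le J,\qquad \alpha\sqrt m\le\frac{c_*}{k\ell^3},\qquad \chi\,\alpha\sqrt m\le\frac{c_*}{J\ell}.$$

*Put $j_1=j_0+\lceil C_*k\ell^2/(\tau\Delta_g)\rceil$ and $\kappa=\min\{1,\tau\Delta_g\}/10$. With probability at least $1-\delta$,*

$$\mathcal E_j\le\frac{C_*k^2\ell^2}{\tau\,(j-j_0)}\qquad(j_0<j\le J),\tag{4}$$

$$\Psi(P_j)\le\frac{\mathcal E_j}{\Delta_g}\le\frac14(1-\kappa)^{j-j_1}+\frac{C_*\chi^2\alpha\ell^2}{\kappa\Delta_g}\qquad(j_1\le j\le J).\tag{5}$$

For Solvers 1 and 3, the third condition is void and the last term of (5) is zero. Below, $\tilde O$ hides powers of $\ell$.

**Corollary 4.2.** *Let $\epsilon\in(0,1)$. With probability at least $1-\delta$, the following numbers of products with an $n\times k$ block suffice.*

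| Solver | For $\Psi\le\epsilon$ | For $\mathcal E\le\epsilon$ |
|---|---|---|
| 1 (products with $A$) | $\tilde O\big((k^2+k\log\frac1\epsilon)/\Delta_g\big)$ | $\tilde O(k^3/\epsilon)$ |
| 2 (products with $\tilde A_i$) | $\tilde O\big((k^7+k^3/\epsilon)/\Delta_g^2\big)$ | $\tilde O(k^7/\epsilon^2)$ |
| 3 (products with $\tilde A_i$) | $\tilde O\big(k^2(L+\frac{\sqrt L}{\Delta_g})+(L+\frac{k\sqrt L}{\Delta_g})\log\frac1\epsilon\big)$ | $\tilde O(k^2L+k^3\sqrt L/\epsilon)$ |

**Remark 1.** Solvers 1 and 3 need no estimate of a gap. Their step-sizes depend on the horizon only through $\log J$, which contributes a $\log\log\frac1\epsilon$ term to $\ell$ in the linear regime.

**Remark 2.** When $\tau\Delta_g\le1$, the exponent $\kappa$ is optimal up to a constant. Take $k=1$ and $\tilde A_i=A=\operatorname{diag}(\Delta,\Delta,0,\dots,0)$, so that $\Delta_k=0$ and $\Delta_g=\Delta$. One step from $x$ multiplies the tangent of the angle to the top eigenspace by

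$$1-\frac{\alpha\Delta}{1+\alpha(\Delta-x^\top Ax)}\ge1-\alpha\Delta .$$

### 4.3 Proofs

We fix four absolute constants in this order: $r$ small, $C_1$ large, $C_*$ large, and $c_*$ small. The letter $C$ denotes absolute constants that are independent of these four. Put

$$\theta=\alpha\sqrt m\,\ell\le\frac{c_*}{k\ell^2},\qquad \nu=\theta\chi\le\frac{c_*}J,\qquad p=Z^{-6},\qquad \varphi(z)=\frac{e^z-1}z .$$

The first lemma describes the landscape. It uses the nondecreasing function

$$\psi(y)=\max\Big\{\frac yk,\ \frac{\Delta_g}8\,\mathbf 1[y\ge\Delta_g/8]\Big\}\le y .$$

**Lemma 4.3.** *At every $P$ we have $\Psi\le\mathcal E/\Delta_g$, $h\le\mathcal E$, and $h_++|G|\ge\psi(\mathcal E)$. If $\mathcal E\le\Delta_g/4$, then $|G|^2\ge\Delta_g\mathcal E/8$.*

The next lemma compares an epoch with a linear model. For Solver 3, the error is controlled by the distance moved, so no distinguished solution is needed.

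**Lemma 4.4.** *There is an absolute $r_0>0$ such that the following holds for $\theta\le r_0$. Let $F$ be the random map of epoch $j$, written in the chart at a fixed $P^\circ$. Put $H=\tau_j\mathcal H_{P^\circ}$ and $g=\tau_jG(P^\circ)$, and suppose that $H\preceq I$. Fix $x,x'$ and $\rho$ with $|x|,|x'|,|g|,\nu\le\rho\le r_0$. Define*

$$\hat d=|g|+\max\{|(e^H-I)x|,|(e^H-I)x'|\},\qquad \hat\varepsilon=\theta\hat d+\nu+|g|\rho,$$

*and $|W|_*^2=\langle W,(2I-H)W\rangle$. With probability at least $1-p$:*

1. *The inner iterates $W_t$ started at $x$ satisfy $|W_t|\le C\rho$, and $|F(x)-e^Hx-\varphi(H)g|_*\le C\hat\varepsilon$.*
2. *There is a linear map $\mathsf D$, equal to $DF(x)$ if $x=x'$, such that $F(x)-F(x')=\mathsf D(x-x')$ and*
$$|(\mathsf D-e^H)w|\le C\theta|(e^H-I)w|+C\hat\varepsilon|w|\quad\text{for all }w.$$
3. *With the snapshot held fixed, $\|\partial W_t/\partial W_s\|\le4$ for all $s\le t\le m$.*

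*Parts 1 and 2 hold for the flow $\Phi_{\tau_j}$ with $\theta=\nu=0$.*

To state this without coordinates, define $d_j\ge0$ and $\varepsilon_j$ by

$$d_j^2=\tau_j\big(\mathcal E_j-\mathcal E(\Phi_{\tau_j}P_j)\big)=2\tau_j\int_0^{\tau_j}|G(\Phi_sP_j)|^2ds,\qquad \varepsilon_j=\theta d_j+d_j^2+\nu .$$

By Cauchy–Schwarz, this arc of the flow has length at most $d_j$. It contains a point $P_j^\circ$ with $\tau_j|G(P_j^\circ)|\le d_j$. Let $D_j$ and $D_j^0$ be the derivatives at $P_j$ of the epoch map and of $\Phi_{\tau_j}$.

**Lemma 4.5.** *Condition on the past, and suppose that $\tau_j\mathcal E_j\le r^2$. With probability at least $1-p$:*

- *(G1) $|P_{j+1}-\Phi_{\tau_j}P_j|\le C\varepsilon_j$, and hence $|P_{j+1}-P_j|\le2d_j+r/J$.*
- *(G2) $\tau_j(\mathcal E_j-\mathcal E_{j+1})\ge d_j^2/2-C\nu^2$.*
- *(G3) $\|D_j^0\|\le C$, and $|(D_j-D_j^0)w|\le C\theta|D_j^0w-w|+C\varepsilon_j|w|$ for all $w\in T_{P_j}$.*
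- *(G4) The inner iterates stay within $C(d_j+\nu)$ of $P_j$. With the snapshot fixed, the derivative of each with respect to any earlier one has norm at most $C$.*

Call epoch $j$ *good* if $\tau_j\mathcal E_j\le r^2$ and (G1)–(G4) hold. A block $[a,a+q)$ of good epochs with a common step-size is a *trap* if $\sum_{j=a}^{a+q-1}d_j\le r$ and some $P^\circ$ satisfies

$$|P^\circ-P_a|\le3r,\qquad \tau_a|G(P^\circ)|\le\frac rq,\qquad \frac{C_1\ell}q\le\tau_ah(P^\circ)\le1.\tag{6}$$

A trap is thus a long stay near an approximate saddle point. The run is *clean up to $a$* if epochs $0,\dots,a-1$ are good and contain no trap.

**Lemma 4.6.** *Suppose that the run is clean up to $a\le J$. Then $\tau_a\mathcal E_a\le r^2$, bound (4) holds for $j_0<j\le a$, and $\mathcal E_j\le\Delta_g/4$ for $j_1\le j\le a$. Moreover,*

$$\theta\ell+\sum_{j<a}\varepsilon_j\le r.\tag{7}$$

Let $\Pi_+$ be the spectral projection of the self-adjoint operator $\mathcal A$ onto its positive eigenvalues, and let $\Pi_-=I-\Pi_+$. The next lemma shows that the endpoint of a clean run can be moved in an unstable direction without a large change in any earlier iterate.

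**Lemma 4.7.** *Suppose that the run is clean up to $a$. For all $U_*\in\mathbb R^{n\times n}$ and $b_j\in T_{P_{j+1}}$ there are $w_j\in T_{P_j}$ with*

$$w_{j+1}=D_jw_j+b_j\quad(j<a),\qquad \max_{j\le a}|w_j|\le2\Big(|U_*|+\sum_j|b_j|\Big).$$

*If all $b_j$ vanish, then also $|w_a-\pi_{P_a}\Pi_+U_*|\le|U_*|/99$.*

We convert this into a probability bound by a general lemma. Let $\Omega$ be a standard Gaussian vector and $\mathbf y$ a measurable function of $\Omega$. Let $\Gamma$ be the graph of this function and $\mu$ the law of $\mathbf x=(\Omega,\mathbf y)$. Let $K\ge\max\{100,\dim\mathbf x\}$.

Call $\mathbf x^*\in\Gamma$ *$K$-regular* if $|\Omega^*|\le K$ and, within distance $1/K$ of $\mathbf x^*$, the set $\Gamma$ is the zero set of a $C^2$ map $\mathcal C$ into $\mathbb R^{\dim\mathbf y}$ with these properties: $\det\partial_{\mathbf y}\mathcal C=1$, $\|D^2\mathcal C\|\le K$, and $D\mathcal C(\mathbf x^*)$ has a right inverse of norm at most $K$.

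**Lemma 4.8.** *Let $M\ge1$ be an integer, let $\varsigma=K^{-9}/M$, and let $b:\Gamma\to[0,1]$ be measurable. Suppose that every $\mathbf x^*$ with $b(\mathbf x^*)>0$ is $K$-regular and admits a unit vector $v\in\ker D\mathcal C(\mathbf x^*)$ with the following property. Whenever $\mathbf x_1,\dots,\mathbf x_M\in\Gamma$ lie within $1/K$ of $\mathbf x^*$ and satisfy*

$$|\mathbf x_i-\mathbf x_{i'}-(i-i')\varsigma v|\le K^{-4}|i-i'|\varsigma\quad\text{for all }i,i',\tag{8}$$

*we have $\sum_ib(\mathbf x_i)\le2$. Then $\int b\,d\mu\le10/M$.*

Call $\Omega$ *well conditioned* if $\sigma_{\min}(\Omega)\ge Z^{-3}$ and $|\Omega|\le Z^2$.

**Lemma 4.9.** *Fix a block $[a,a+q)\subset[0,J)$. The probability that $\Omega$ is well conditioned, the run is clean up to $a$, and this block is a trap is at most $10/Z^2$.*

#### Proof of Theorem 4.1

We have $\sigma_{\min}(\Omega)\ge k^{-1/2}\min_i\operatorname{dist}_i$, where $\operatorname{dist}_i$ is the distance from column $i$ to the span of the other columns. Each of these distances is below $t$ with probability at most $t$. Together with Markov's inequality for $|\Omega|^2$, this shows that $\Omega$ is well conditioned except with probability $2/Z$.

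Suppose that the run is not clean up to $J$, and take the largest $a$ up to which it is clean. Lemma 4.6 gives $\tau_a\mathcal E_a\le r^2$. Either epoch $a$ is not good, or it is the last epoch of a trap. In the second case, the run is clean up to the start of that trap. By Lemmas 4.5 and 4.9, the total probability of these events is at most

$$2/Z+Jp+10J^2/Z^2\le\delta .$$

Now assume that the run is clean up to $J$. Lemma 4.6 gives (4), and $\mathcal E_j\le\Delta_g/4$ for $j\ge j_1$. From such a point, Lemma 4.3 gives $\frac d{ds}\mathcal E\le-\Delta_g\mathcal E/4$ along the flow. Hence

$$d_j^2\ge(1-e^{-\tau\Delta_g/4})\,\tau\mathcal E_j\ge2\kappa\tau\mathcal E_j .$$

By (G2), $\mathcal E_{j+1}\le(1-\kappa)\mathcal E_j+C\nu^2/\tau$. Since $\nu^2/\tau=\chi^2\alpha\ell^2$, iterating this and using Lemma 4.3 proves (5). ∎

#### Proof of Corollary 4.2

For Solver 1 take $m=1$, and for Solver 3 take $m=L$. In both cases take $\alpha=c_*/(k\ell^3\sqrt m)$, so that $\tau=c_*\sqrt m/(k\ell^3)$. An epoch costs $O(m)$ products. By (5), $j_1+\lceil\kappa^{-1}\log\frac1\epsilon\rceil$ epochs give $\Psi\le\epsilon$. By (4), $j_0+\lceil C_*k^2\ell^2/(\tau\epsilon)\rceil$ epochs give $\mathcal E\le\epsilon$.

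For Solver 2, the step-size conditions hold once $m\ge\tau^2\max\{k^2\ell^6,kJ^2\ell^2\}/c_*^2$. For the first bound, take $\tau=1/\Delta_g$ and $J=j_1+N+\lceil10\log\frac1\epsilon\rceil$, and also require $m\ge20C_*k\ell^2/(\epsilon\Delta_g^2)$. For the second, take $\tau=1/\epsilon$ and $J=j_0+N$. In both cases $J=\tilde O(k^2)$, and the cost is $mJ$.

These choices are consistent, because $\ell$ depends only logarithmically on $m$ and $J$. ∎

## 5 DISCUSSIONS

A repeated $k$-th eigenvalue does not change the type of convergence of these solvers. The generalized gap takes the place of the ordinary gap, both in the time needed to leave saddle points and in the final linear rate.

Several questions remain. We have not optimized the powers of $k$ and $\ell$, and for Solver 2 the dependence on $k$ is worse than that known for Oja's algorithm. The stochastic guarantees are stated for a prescribed horizon. They also use the warm-up (3), which keeps the iterates close to the snapshot, and we do not know whether it is necessary. Finally, we have not addressed whether an accelerated version reaches a $\Delta_g^{-1/2}$ rate from a random start.

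## References

F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. *J. Optim. Theory Appl.*, 203:920–959, 2024.

Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. *NIPS*, 2016.

Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*, 2017.

U. Helmke and J. B. Moore. *Optimization and Dynamical Systems*. Springer, 1994.

D. Huang, J. Niles-Weed, and R. Ward. Streaming k-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates. *COLT*, 2021.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

H. Liu, A. M.-C. So, and W. Wu. Quadratic optimization with orthogonality constraint: explicit Łojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods. *Math. Program.*, 178:215–262, 2019.

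C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NIPS*, 2015.

T. Pham, A. Rinaldo, and P. Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.

S. Yu. Pilyugin and S. Tikhomirov. Lipschitz shadowing implies structural stability. arXiv:1010.3688, 2010.

O. Shamir. Fast stochastic algorithms for SVD and PCA: convergence properties and convexity. *ICML*, 2016.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

X. Wang, J. Hu, and H.-T. Wai. Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406, 2026.

Z. Xu and X. Gao. On truly block eigensolvers via Riemannian optimization. *AISTATS*, 2018.

Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. *NeurIPS*, 2021.

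H. Zhang, S. J. Reddi, and S. Sra. Riemannian SVRG: fast stochastic optimization on Riemannian manifolds. *NIPS*, 2016.

## SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 4.3

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$. Then

$$\mathcal E=\sum_{\lambda_i>\lambda_k}(\lambda_i-\lambda_k)|(I-P)v_i|^2+\sum_{\lambda_i<\lambda_k}(\lambda_k-\lambda_i)|Pv_i|^2.\tag{9}$$

Let $P_>,P_=,P_<$ be the spectral projectors for the eigenvalues above, equal to, and below $\lambda_k$. Principal angles give $1-\det(V^\top X)^2\le k-|V^\top X|^2$. If $\Delta_k>0$, the right side equals $\operatorname{tr}(P_<P)\le\mathcal E/\Delta_g$ for $V\in\mathcal V$.

If $\Delta_k=0$, put $k'=k-\operatorname{rank}P_>$. Choose $k'$ orthonormal vectors in $\operatorname{range}P\cap\ker P_>$. Choose a $k'$-dimensional subspace of $\operatorname{range}P_=$ that contains their images under $P_=$. Together with $\operatorname{range}P_>$, it spans a solution $V$, and

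$$k-|V^\top X|^2\le\operatorname{tr}(P_>(I-P))+\operatorname{tr}(P_<P)\le\mathcal E/\Delta_g .$$

Exchanging the lowest eigenvector of $A_{11}$ for the highest one of $A_{22}$ raises the trace by $h$. Hence $h\le\mathcal E$.

Put $s=h_++|G|$ and $A'=\operatorname{diag}(A_{11},A_{22})$, so that $\|A-A'\|\le|G|$. The top $k$ eigenvalues of $A'$ sum to at most $\operatorname{tr}A_{11}+kh_+$. Also $\lambda_k(A')\le\lambda_{\min}(A_{11})+h_+$ and $\lambda_{k+1}(A')\ge\lambda_{\max}(A_{22})-h_+$. Weyl's inequality gives

$$\mathcal E\le ks,\qquad \lambda_{\min}(A_{11})\ge\lambda_k-s,\qquad \lambda_{\max}(A_{22})\le\lambda_{k+1}+s .$$

Suppose that $s\le\Delta_g/2$. The two block rows of $Av_i=\lambda_iv_i$ give

$$|G^\top v_i|\ge\tfrac12(\lambda_k-\lambda_i)|Pv_i|\quad(\lambda_i<\lambda_k),\qquad |Gv_i|\ge\tfrac12(\lambda_i-\lambda_{k+1})|(I-P)v_i|\quad(\lambda_i>\lambda_k).$$

Each eigenvalue difference here is at least $\Delta_g$. Squaring, summing and using (9) yields $|G|^2\ge\Delta_g\mathcal E/8$.

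If $\mathcal E\ge\Delta_g/8$, then either $s>\Delta_g/2$ or $|G|\ge\Delta_g/8$. With $\mathcal E\le ks$, this proves $s\ge\psi(\mathcal E)$. If $\mathcal E\le\Delta_g/4$, then either $s\le\Delta_g/2$ or $|G|\ge\Delta_g/4$. Both cases give the last claim. ∎

### A.2 Proof of Lemma 4.4

In this proof, $\alpha,\tau$ stand for $\alpha_j,\tau_j$, and $G,\mathcal H$ are evaluated at $P^\circ$. We have $\alpha\sqrt m\,\ell\le\theta$ and $m\alpha^2(1+1/\tau)\le2\theta$.

We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1, applied to the symmetric dilation). If $M_i$ are $n_1\times n_2$ martingale differences with $\|M_i\|\le a_i$, then

$$\Pr\Big(\Big\|\sum_iM_i\Big\|\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2}{8\sum_ia_i^2}\Big).$$

There are $O(m^2)$ applications below, each in dimension at most $2n^2$. With probability at least $1-p$, every one of these sums is therefore at most $C(\ell\sum a_i^2)^{1/2}$.

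*One step.* Represent the current subspace by $X=\binom IW(I+W^\top W)^{-1/2}$. Define $R$ and $S$ by

$$\xi(I+W^\top W)^{1/2}=\binom{-S}{R-WS}.$$

The next subspace is the range of $\binom{I-\alpha S}{W(I-\alpha S)+\alpha R}$. Its coordinate is

$$W+\alpha R(I-\alpha S)^{-1}=W+\alpha R+\alpha^2Q,\qquad Q=RS(I-\alpha S)^{-1}.$$

Split $R=R_A+R_\Xi$ and $S=S_A+S_\Xi$, where the second terms are linear in $\Xi$. Multiplying the definition by $(-W,\ I)$ and by $(I,\ W^\top)$ gives

$$R_A=G+\mathcal HW-WG^\top W,\qquad S_A=(I+W^\top W)^{-1}W^\top R_A .$$

Regard all these matrices as functions of the snapshot $x$ and the displacement $Y=W-x$. They are built by finitely many sums and products from blocks of $A$ and $\Xi$, from $x$, $W$ and their transposes, and from inverse square roots of matrices near $I$. For the polar factor, use $B=\tilde X^\top X(X^\top\tilde X\tilde X^\top X)^{-1/2}$.

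On a ball of absolute radius, their operator norms are thus at most $C$. So are their first and second derivatives, as maps between Frobenius spaces. Indeed, in each term of a differentiated power series, we measure one increment in Frobenius norm and all other factors in operator norm.

For Solver 3, $R_\Xi$ and $S_\Xi$ vanish when $Y=0$. For Solver 2, they have $k$ columns and hence Frobenius norm at most $C\sqrt k$. In all cases,

$$|R_\Xi|+|S_\Xi|+\|\partial_xR_\Xi\|\le C(|Y|+\chi),\qquad \|\partial_YR_\Xi\|\le C,\qquad |Q|+\|DQ\|\le C(|R|+|S|).\tag{10}$$

The eigenvalues $z$ of $\mathcal H$ satisfy $|z|\le2$ and $|e^{\tau z}-1|\ge\frac12\min\{1,\tau|z|\}$. Hence

$$|\mathcal Hw|\le C(1+1/\tau)\,|(e^H-I)w| .\tag{11}$$

Put $\mathcal M=e^{\alpha\mathcal H}$. The step can then be written as

$$W_{t+1}=\mathcal MW_t+\alpha\varphi(\alpha\mathcal H)G+\alpha R_\Xi+o_t,\tag{12}$$

$$o_t=-\alpha W_tG^\top W_t+\alpha^2Q+\alpha\big(I-\varphi(\alpha\mathcal H)\big)(G+\mathcal HW_t).$$

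*Part 1.* Let $\bar x_t$ solve (12) without its last two terms, with $\bar x_0=x$. Then $|\bar x_t-x|\le2\hat d$ and $\bar x_m=e^Hx+\varphi(H)g$.

Stop the process when $|W_t-\bar x_t|$ first exceeds $C_0\hat\varepsilon$, where $C_0$ is chosen below. Note that $\hat d\le3\rho$, $\hat\varepsilon\le2\rho$ and $\hat\varepsilon\le(\theta+\rho)(\hat d+\chi)$. If $r_0$ is small in terms of $C_0$, then before stopping,

$$|Y_t|\le3(\hat d+\chi),\qquad |W_t|\le(7+2C_0)\rho\le\sqrt\rho .\tag{13}$$

By (10) and (11),

$$|R|+|S|+|G+\mathcal HW_t|\le C\big((1+1/\tau)\hat d+\chi\big).\tag{14}$$

Consequently $|R_\Xi|\le C(\hat d+\chi)$ and $|o_t|\le C\hat\varepsilon/m$, with $C$ independent of $C_0$.

The spectrum of $H$ lies in $[-2m,1]$, so

$$|\mathcal M^iw|_*\le C\sqrt{m/(i+1)}\,|w|\qquad(0\le i\le m).$$

Unroll (12), setting the error terms to zero after stopping. For each fixed $t$, the terms containing $R_\Xi$ form a martingale sum. Up to and including the stopping time, we obtain

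$$|W_t-\bar x_t|_*\le C\alpha(\hat d+\chi)\sqrt{\ell m(1+\log m)}+C\hat\varepsilon\le C\hat\varepsilon .$$

Choose $C_0$ larger than the last constant. Since $|\cdot|\le|\cdot|_*$, the process never stops. The same argument applies to the iterates $W_t'$ started at $x'$.

*Part 2.* Average the derivative of (12) over the segment from $(x',W_t')$ to $(x,W_t)$. Bounds (13) and (14) hold on this segment, because (13) and the bound on $|(e^H-I)x|$ are preserved under convex combinations. We obtain linear maps $\mathsf D_t$ with $W_t-W_t'=\mathsf D_t(x-x')$ and

$$\mathsf D_0=I,\qquad \mathsf D_{t+1}=\mathcal M\mathsf D_t+\alpha\mathsf N_t+\mathsf O_t .$$

Here $\mathsf N_t$ has conditional mean zero, and (10) gives

$$|\mathsf N_tw|\le C(\hat d+\chi)|w|+C|(\mathsf D_t-I)w|,\qquad |\mathsf O_tw|\le\frac{C\hat\varepsilon}m\big(|w|+|\mathsf D_tw|\big)+C\alpha^2|\mathcal H\mathsf D_tw| .$$

Let $\mathcal W=(\theta^2(e^H-I)^2+\hat\varepsilon^2I)^{1/2}$. In addition to the earlier stopping rules, stop when the inequality $|(\mathsf D_t-\mathcal M^t)w|\le C_0'|\mathcal Ww|$ first fails for some $w$. For small $r_0$, before stopping we have $\|\mathsf D_t\|\le4$ and $|(\mathsf D_t-I)w|\le2\theta^{-1}|\mathcal Ww|$. With (11), this gives

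$$|\mathsf N_tw|\le C\theta^{-1}|\mathcal Ww|,\qquad |\mathsf O_tw|\le\frac Cm|\mathcal Ww|,$$

where $C$ is independent of $C_0'$. Both maps vanish on $\ker\mathcal W$. Unroll the recursion, multiply on the right by the pseudoinverse of $\mathcal W$, and apply matrix Azuma with $\|\mathcal M^i\|\le e$. The result is

$$|(\mathsf D_t-\mathcal M^t)w|\le C\big(\alpha\sqrt{m\ell}/\theta+1\big)|\mathcal Ww|\le C|\mathcal Ww|\quad\text{for all }w.$$

A large enough $C_0'$ rules out stopping. Take $\mathsf D=\mathsf D_m$.

*Part 3.* With the snapshot fixed, the derivative of (12) is $\mathcal M+\alpha\partial_YR_\Xi$ plus a map of norm at most $C(\hat\varepsilon/m+\alpha^2)$. Stop the product of these derivatives, begun at time $s$, when its norm first exceeds $4$. The same argument bounds its norm by $e+C(\alpha\sqrt{m\ell}+\hat\varepsilon+m\alpha^2)<4$.

*The flow.* In the chart, the flow solves $\dot W=G+\mathcal HW-WG^\top W$. Repeat Part 1 with integrals in place of sums. The only error term is $WG^\top W$, and it contributes at most $C|g|\rho$. Its derivative has norm at most $C|G|\rho$, so variation of constants gives $\|\mathsf D-e^H\|\le C|g|\rho$. ∎

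### A.3 Proof of Lemma 4.5

Use the chart at $P_j^\circ$, and let $x=x'$ be the coordinate of $P_j$. Then $|x|,|g|\le d_j\le r$. Also $H\preceq I$, because $h(P_j^\circ)\le\mathcal E_j$. Apply Lemma 4.4 with $\rho=d_j+\nu$, which gives $\hat\varepsilon\le3\varepsilon_j$.

Let $F^0$ be the flow map in the chart. The functions $\sqrt{2-z}\,e^z$ and $\sqrt{2-z}\,\varphi(z)$ are bounded on $(-\infty,1]$. Hence

$$|F(x)-F^0(x)|_*\le C\varepsilon_j,\qquad |F(x)|_*+|F^0(x)|_*\le C(d_j+\nu).\tag{15}$$

This proves (G1). Parts 1 and 3 of Lemma 4.4 give (G4).

For (G2), put $\bar W=W(I+W^\top W)^{-1/2}$. Block multiplication gives

$$\tau_j\big(\mathcal E(P_j^\circ)-\mathcal E(P(W))\big)=2\langle g,W(I+W^\top W)^{-1}\rangle+\langle\bar W,H\bar W\rangle .$$

With $\lambda=\lambda_{\min}(A_{11})$, set $M_1=\tau_j(A_{11}-\lambda I)\succeq0$ and $M_2=2I-\tau_j(A_{22}-\lambda I)\succeq I$. Then $|W|_*^2=|M_2^{1/2}W|^2+|WM_1^{1/2}|^2$, and therefore

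$$|W_1W_2^\top W_3\cdots W_{2i+1}|_*\le\sqrt2\prod_l|W_l|_* .$$

By its power series, $W\mapsto\bar W$ is thus $C$-Lipschitz for $|\cdot|_*$ on a small ball of that norm. Moreover, $|\langle W,HW'\rangle|\le|W|_*|W'|_*$, since $|z|\le2-z$ for $z\le1$. Now (15) and $\varepsilon_j\le2rd_j+\nu$ give

$$\tau_j|\mathcal E_{j+1}-\mathcal E(\Phi_{\tau_j}P_j)|\le C(d_j+\nu)\varepsilon_j\le d_j^2/2+C\nu^2 .$$

This proves (G2).

For (G3), write $w=\pi_{P_j}\dot W$ with $\dot W\in T_{P_j^\circ}$, so that $|\dot W-w|\le Cd_j|w|$. Then

$$D_jw=\pi_{P_{j+1}}DF(x)\dot W,\qquad D_j^0w=\pi_{\Phi_{\tau_j}P_j}DF^0(x)\dot W .$$

The two projections differ by at most $C\varepsilon_j$. Part 2 of Lemma 4.4 therefore gives $\|D_j^0\|\le C$ and

$$|(D_j-D_j^0)w|\le C\theta|(e^H-I)\dot W|+C\varepsilon_j|w| .$$

The same part, applied to the flow, gives $|(e^H-I)\dot W|\le|D_j^0w-w|+Cd_j|w|$. Together these prove (G3). ∎

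### A.4 Proof of Lemma 4.6

A *stage* is a maximal sequence of epochs with the same step-size. There are at most $2\ell$ stages. Consider one in which $\tau_j=\tau'$. For $j\le a$ in this stage or at its right endpoint, put

$$u_j=\tau'\mathcal E_j+\frac{(J-j)r^2}{4J^2}.$$

Since $\nu\le c_*/J$, (G2) gives $u_{j+1}\le u_j-d_j^2/2$.

*Time spent at one level.* Let $x\ge1/J$ and $\omega=\tau'\psi(x/(2\tau'))$, so that $x/(2k)\le\omega\le x/2$. We claim that

$$\#\{j<a\text{ in the stage}:\ x<u_j\le2x\}\le C_2\ell^2x/\omega^2,\tag{16}$$

where $C_2\ge1$ depends only on $r$ and $C_1$. Good epochs have $u_j<1$, so we may assume that $x<1$. The epochs being counted are consecutive.

Let $q=\lceil(C_1\ell+1)/\omega\rceil$. Suppose that $q$ consecutive such epochs have $\sum d_j\le r$. One of them has $d_j\le r/q$. For this $j$,

$$\tau'|G(P_j^\circ)|\le r/q,\qquad \tau'\mathcal E(P_j^\circ)\ge\tau'\mathcal E_j-d_j^2\ge3x/4-x/4=x/2 .$$

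Lemma 4.3 gives $1\ge\tau'h(P_j^\circ)\ge\omega-r/q\ge C_1\ell/q$. By (G1), $P_j^\circ$ lies within $3r$ of the first iterate of the block. The block is thus a trap, which is excluded.

Each block of $q$ such epochs therefore has $\sum d_j>r$. By Cauchy–Schwarz, it lowers $u_j$ by at least $r^2/(2q)$. The count in (16) is then at most $q(2qx/r^2+2)$, which proves the claim.

*The rates.* Sum (16) over the levels $x,2x,4x,\dots$. At most $8C_2k^2\ell^2/x$ epochs of the stage have $u_j>x$. Hence, $i\ge1$ epochs into the stage,

$$u_j\le9C_2k^2\ell^2/i.\tag{17}$$

In the last stage, this gives (4).

Next suppose that $j_1\le a$, and put $x_*=\tau\Delta_g/4$. Then $x_*\ge1/J$. For $x\ge x_*$ in the last stage, $\omega\ge\max\{x/(2k),x_*/2\}$. Summing (16) over the levels $2^ix_*$ shows that at most $16C_2k\ell^2/x_*$ epochs have $u_j>x_*$. Thus $\mathcal E_j\le\Delta_g/4$ for $j_1\le j\le a$.

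*The total error.* Put $\beta=18C_2k^2\ell^2/N$. Since $\tau_0\le\alpha$ and $J\ge N$, the first stage starts with $u_0\le2k\alpha+1/(4J)\le\beta$. By (17), each completed warm-up stage ends with $u_j\le\beta/2$. Doubling the step-size at most doubles $u_j$. Hence $u_j\le\beta\le r^2$ throughout, and in particular $\tau_a\mathcal E_a\le r^2$.

Each stage contributes at most $2\beta$ to $\sum d_j^2$, so $\sum_{j<a}d_j^2\le72C_2/C_*$.

The first $N$ epochs of a stage contribute at most $\sqrt{2N\beta}=6\sqrt{C_2}\,k\ell$ to $\sum d_j$. By (17), the same bound holds for epochs $i,\dots,2i-1$ of the last stage. Hence $\sum_{j<a}d_j\le C\sqrt{C_2}\,k\ell^2$.

The left side of (7) is therefore at most $72C_2/C_*+C\sqrt{C_2}\,c_*\le r$. ∎

### A.5 Proof of Lemma 4.7

We use (2) to lift the equation to $\mathbb R^{n\times n}$, where its main part has fixed invariant subspaces. Put $\mathcal L_j=e^{\tau_j\mathcal A}$ and $s_j=\sum_{i<j}\tau_i$. Write $\pi_j=\pi_{P_j}$ and $\pi_j'=\pi_{\Phi_{\tau_j}P_j}$.

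Given matrices $f_0,\dots,f_{a-1}$, let $\|f\|_1=\sum_j|f_j|$ and define

$$U_j=e^{(s_j-s_a)\mathcal A}\Pi_+U_*+\sum_{i<j}e^{(s_j-s_{i+1})\mathcal A}\Pi_-f_i-\sum_{i\ge j}e^{(s_j-s_{i+1})\mathcal A}\Pi_+f_i .$$

Then $U_{j+1}=\mathcal L_jU_j+f_j$. Each exponential is a contraction on the subspace where it acts. Hence

$$|U_j|\le|U_*|+\|f\|_1,\qquad |U_a-\Pi_+U_*|\le\|f\|_1.\tag{18}$$

Let $\mathcal T_j=\tanh(\tau_j\mathcal A/2)$. For $s\ge0$ and real $z$,

$$|\tanh(\tau_jz/2)|\,e^{-s|z|}\le\frac{2\tau_j}{s+\tau_j}.$$

For fixed $i$, comparison with an integral gives $\sum_{j<a}\tau_j/(|s_j-s_i|+\tau_j)\le C\ell$, because $s_a/\tau_0\le2mJ$. Therefore

$$\sum_{j<a}|\mathcal T_jU_j|\le C\ell\,(|U_*|+\|f\|_1).\tag{19}$$

By (2), $\pi_j'\mathcal L_j=D_j^0\pi_j$, and this map has norm at most $C$. Since $\mathcal L_j-I=(\mathcal L_j+I)\mathcal T_j$,

$$|D_j^0\pi_jU_j-\pi_jU_j|\le C|\mathcal T_jU_j|+2d_j|U_j| .\tag{20}$$

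Now consider the affine fixed-point equation

$$f_j=\pi_j'\big[(D_j-D_j^0)\pi_jU_j-(\pi_{j+1}-\pi_j')U_{j+1}+b_j\big].\tag{21}$$

Apply (G1), (G3), (7) and (18)–(20). Without the terms $b_j$, the right side has $\|\cdot\|_1$-norm at most

$$C\Big(\theta\ell+\sum_j\varepsilon_j\Big)(|U_*|+\|f\|_1)\le\tfrac1{100}(|U_*|+\|f\|_1).$$

So (21) is a contraction. Its solution satisfies $\|f\|_1\le(|U_*|+100\sum_j|b_j|)/99$.

Put $w_j=\pi_jU_j$. Equations (2) and (21) give $\pi_j'(w_{j+1}-D_jw_j-b_j)=0$. The vector in parentheses lies in $T_{P_{j+1}}$. On that space $\pi_j'$ is injective, since $\|\pi_j'-\pi_{j+1}\|<1$. Thus the recursion holds, and (18) gives both bounds. ∎

### A.6 Proof of Lemma 4.8

*Local structure.* Put $\eta=K^{-8}$. Let $\mathbf x^*$ be regular and let $\mathcal K=\ker D\mathcal C(\mathbf x^*)$. With $\Pi_{\mathcal K}$ the orthogonal projection and $\dagger$ the pseudoinverse, define

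$$\Lambda(\mathbf x)=\Pi_{\mathcal K}(\mathbf x-\mathbf x^*)+D\mathcal C(\mathbf x^*)^\dagger\,\mathcal C(\mathbf x).$$

Then $D\Lambda(\mathbf x^*)=I$, and $\|D\Lambda-I\|\le K^{-5}$ within $10\eta$ of $\mathbf x^*$. On this ball, $\Lambda$ is a diffeomorphism and $\Gamma=\Lambda^{-1}(\mathcal K)$. The part of $\Gamma$ within $5\eta$ of $\mathbf x^*$ is thus covered by

$$\mathbf x(z)=\Lambda^{-1}(z),\qquad z\in\mathcal K,\quad|z|\le5\eta .$$

Here $z=\Pi_{\mathcal K}(\mathbf x(z)-\mathbf x^*)$, and $\mathbf x(z)-z$ is $K^{-4}$-Lipschitz.

The map $\mathbf x\mapsto(\Omega,\mathcal C)$ has Jacobian $1$. The map $\mathbf x\mapsto(z,\mathcal C)$ has Jacobian proportional to $\det D\Lambda$. The density of $\mu$ in the coordinate $z$ is therefore proportional to $e^{-|\Omega|^2/2}/|\det D\Lambda|$. Since $\dim\mathbf x\le K$ and $|\Omega^*|\le K$, this density varies by a factor of at most $1.01$.

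For $\mathbf c\in\Gamma$, let $B_{\mathbf c}$ be the intersection of $\Gamma$ with the open ball of radius $\eta$ about $\mathbf c$. Suppose that $|\mathbf c-\mathbf x^*|<\eta$. In the coordinate $z$, the set $B_{\mathbf c}$ lies between the Euclidean balls of radii $(1-K^{-4})\eta$ and $\eta$ about the coordinate $z_{\mathbf c}$ of $\mathbf c$. It follows that

$$0<\mu(B_{\mathbf c})\le1.1\,\mu(B_{\mathbf x^*}).\tag{22}$$

*One ball.* Suppose that $B_{\mathbf c}$ contains a point $\mathbf x^*$ with $b(\mathbf x^*)>0$. Use the coordinates and the vector $v$ of that point. For $|z-z_{\mathbf c}|\le\eta(1+1/K)$, the points $\mathbf x(z+i\varsigma v)$, $i=1,\dots,M$, satisfy (8). Since $M\varsigma=\eta/K$,

$$M\int_{|z-z_{\mathbf c}|\le\eta}b(\mathbf x(z))\,dz\le\int_{|z-z_{\mathbf c}|\le\eta(1+1/K)}\sum_{i=1}^Mb(\mathbf x(z+i\varsigma v))\,dz\le2e\operatorname{vol}\{|z|\le\eta\}.$$

Hence $\int_{B_{\mathbf c}}b\,d\mu\le6\mu(B_{\mathbf c})/M$. This also holds if $b$ vanishes on $B_{\mathbf c}$.

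*Averaging over centers.* By Fubini's theorem and (22),

$$\int b\,d\mu=\int\!\!\int_{B_{\mathbf c}}\frac{b(\mathbf x)}{\mu(B_{\mathbf x})}\,d\mu(\mathbf x)\,d\mu(\mathbf c)\le1.1\int\frac{\int_{B_{\mathbf c}}b\,d\mu}{\mu(B_{\mathbf c})}\,d\mu(\mathbf c)\le\frac{10}M,$$

where a ratio with zero numerator is read as zero. ∎

### A.7 Proof of Lemma 4.9

Condition on the samples of the first $a$ epochs. Let $\hat P_0,\dots,\hat P_{am}$ be all the iterates up to that time, regarded as symmetric matrices, and put

$$\mathbf x=(\Omega,\hat P_0,\dots,\hat P_{am}).$$

Let $b(\mathbf x)$ be the conditional probability of the event in the lemma, given $\Omega$. We apply Lemma 4.8 with $M=\lceil Z^2\rceil$ and $K=Z^{C'}$. The exponent $C'$ is large and depends only on $r$. In particular, $K\ge\max\{M,1/r\}$.

Fix $\mathbf x^*$ with $b(\mathbf x^*)>0$. Its initial matrix is well conditioned, its run is clean up to $a$, and some $P^\circ$ satisfies (6) for its endpoint $P_a$.

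*Regularity.* Let $\varpi$ send a symmetric matrix near the set of rank-$k$ projectors to the nearest such projector. Let $\operatorname{step}_t$ be the update at time $t$, and let $\sigma(t)$ be the time of its snapshot. Define $\mathcal C$ to have the blocks

$$\hat P_0-\Omega(\Omega^\top\Omega)^{-1}\Omega^\top,\qquad \hat P_t-\operatorname{step}_t(\varpi\hat P_{t-1},\varpi\hat P_{\sigma(t)})\quad(1\le t\le am).$$

Near $\mathbf x^*$, the zeros of $\mathcal C$ are exactly the trajectories. The derivative of $\mathcal C$ in the iterates is block triangular with identity diagonal. Each block involves only one update. By (G4), the one-step formula in A.2 and the conditioning of $\Omega$, we have $\|D^2\mathcal C\|\le Z^C$ within distance $Z^{-C}$ of $\mathbf x^*$.

It remains to solve $D\mathcal C(\mathbf x^*)\dot{\mathbf x}=\mathbf b$ with a polynomial bound. These equations determine all blocks of $\dot{\mathbf x}$ from $\dot\Omega$. Only tangential parts propagate, because $D\varpi$ is the tangential projection. By (G4), the tangential parts at the snapshots obey

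$$w_{j+1}=D_jw_j+b_j,\qquad |b_j|\le Cm|\mathbf b|,$$

where $b_j$ depends only on $\mathbf b$. Choose the solution given by Lemma 4.7 with $U_*=0$. Its initial value $w_0$ can be realized, because $\dot\Omega=w\Omega$ produces the velocity $w\in T_{P_0}$. By (G4) again, the blocks inside epoch $j$ have norm at most $Cm(|w_j|+|\mathbf b|)$. Thus $|\dot{\mathbf x}|\le Z^C|\mathbf b|$, and $\mathbf x^*$ is $K$-regular.

*The direction.* Put $H=\tau_a\mathcal H_{P^\circ}$, $g=\tau_aG(P^\circ)$ and $\omega=\tau_ah(P^\circ)$. Let $u\in T_{P^\circ}$ be a unit eigenvector of $H$ with eigenvalue $\omega$. Block multiplication gives $|\tau_a\mathcal Au-\omega u|\le2|g|$. By (6),

$$|\Pi_-u|\le2|g|/\omega\le2r .$$

Apply Lemma 4.7 with $U_*=u$ and all $b_j=0$. As above, it yields $\dot{\mathbf x}\in\ker D\mathcal C(\mathbf x^*)$ with $|\dot{\mathbf x}|\le K$. The last block of $\dot{\mathbf x}$ is $w_a+w_a^\top$, where $|w_a-u|\le1/99+8r$. Take $v=\dot{\mathbf x}/|\dot{\mathbf x}|$.

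Let $\mathbf x_1,\dots,\mathbf x_M$ be as in (8). Within $4r$ of $P^\circ$, the derivative of $P\mapsto P_{21}P_{11}^{-1}$ differs from $\dot P\mapsto\dot P_{21}$ by at most $Cr$. For $i\ne i'$, the endpoints of $\mathbf x_i$ and $\mathbf x_{i'}$ therefore differ in the chart at $P^\circ$ by

$$z_0=\frac{(i-i')\varsigma}{|\dot{\mathbf x}|}\,(u+u'),\qquad |u'|\le\tfrac14 .$$

In particular,

$$|\langle z_0,u\rangle|\ge|z_0|/2,\qquad |z_0|\ge K^{-11}/2.\tag{23}$$

*Two runs are rarely both trapped.* Continue all $M$ runs with the same future samples. Let $\mathcal B_i$ be the event that $[a,a+q)$ is a trap for run $i$. We show that $\Pr(\mathcal B_i\cap\mathcal B_{i'})\le Jp$ for $i\ne i'$.

At each epoch of the block that both runs begin within $7r$ of $P^\circ$, apply Lemma 4.4 conditionally on the past, with $\rho=7r$. Except with probability $Jp$, all these applications succeed. Suppose that they do, and that $\mathcal B_i\cap\mathcal B_{i'}$ occurs. By (G1) and (6), all snapshots of both runs from $a$ to $a+q$ lie within $7r$ of $P^\circ$.

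If $x$ is the coordinate of either run at the start of epoch $j$, the flow case of Lemma 4.4 gives $|(e^H-I)x|\le C(d_j+|g|)$. Both runs have $\sum d_j\le r$, and $q|g|\le r$. Writing $\hat\varepsilon_t$ for the error parameter in epoch $a+t$, we obtain $\sum_{t<q}\hat\varepsilon_t\le Cr$.

Let $z_t$ be the difference of the two coordinates at epoch $a+t$, and put $\hat z_t=e^{-\omega t}z_t$. Part 2 of Lemma 4.4 gives

$$\hat z_{t+1}=e^{H-\omega I}\hat z_t+f_t,\qquad |f_t|\le C\theta|(e^H-I)\hat z_t|+C\hat\varepsilon_t|\hat z_t| .$$

Let $q'=\lceil C_1\ell/\omega\rceil\le q$ and $\Sigma=|z_0|+\sum_{t<q'}|f_t|$. Since $H\preceq\omega I$, we have $|\hat z_t|\le\Sigma$ for $t\le q'$. Since also $0<\omega\le1$,

$$\|(e^H-I)e^{t(H-\omega I)}\|\le2\omega+\frac1{t+1}.$$

Unrolling the recursion gives $\sum_{t<q'}|(e^H-I)\hat z_t|\le CC_1\ell\,\Sigma$. Therefore

$$\sum_{t<q'}|f_t|\le C(C_1\theta\ell+r)\,\Sigma\le\Sigma/10,$$

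so that $\sum_{t<q'}|f_t|\le|z_0|/9$. The self-adjoint map $e^{H-\omega I}$ fixes $u$. By (23),

$$|z_{q'}|\ge e^{\omega q'}\big(\tfrac12-\tfrac19\big)|z_0|\ge Z^{C_1}K^{-11}/6\ge1$$

once $C_1$ is large in terms of $C'$. This contradicts $|z_{q'}|\le14r$, and so $\Pr(\mathcal B_i\cap\mathcal B_{i'})\le Jp$.

Finally, Bonferroni's inequality gives

$$\sum_ib(\mathbf x_i)\le\sum_i\Pr(\mathcal B_i)\le1+M^2Jp\le2 .$$

Lemma 4.8 yields $\int b\,d\mu\le10/Z^2$. Averaging over the samples of the first $a$ epochs completes the proof. ∎
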